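# Sharp Thresholds for Nonconvex Extraction of a Random Foreground Under Any Finite Blur Kernel, and Global Recovery by Linearized ADMM

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The linearized alternating direction method of multipliers (LADMM) is known to converge to a critical point of the nonconvex model for background/foreground extraction from a blurred and noisy video. We determine when every such point recovers the true foreground. We consider bounded intensities, a static background, and a random foreground with short-range dependence, which may consist of solid moving objects. The regularizer is increasing and concave with finite slope at zero, as the fraction and logistic regularizers are. The blur may be any periodic convolution with a fixed nonzero finite kernel, even a singular one. The number of frames and the side lengths must exceed a constant times the logarithm of the video size. We obtain two sharp thresholds for the foreground density, and neither depends on the blur. Below the first, for a suitable regularization weight, every critical point recovers the unblurred foreground with mean absolute error $O(\sigma)$ at noise level $\sigma$. LADMM reaches this accuracy from any primal initial point in $O(\sigma^{-2})$ iterations, with constants independent of the video size. Between the thresholds, global minimizers still succeed, but the noiseless model with a small weight has exponentially many spurious local minimizers. Above the second threshold, global minimizers fail.

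**INDEX TERMS** Alternating direction method of multipliers, background/foreground extraction, deblurring, nonconvex optimization, recovery threshold, spurious critical points.

## I. INTRODUCTION

We consider a video of $T$ frames with $n$ pixels each, written as a vector in $\mathbb R^N$ with $N=nT$. The data are

$$b=A(x^*+y^*)+w. \tag{1}$$

Here $x^*$ is the foreground, and the background $y^*$ is *static*, meaning that all its frames are equal. The known blur $A\in\mathbb R^{n\times n}$ acts on each frame, and $w$ is arbitrary noise of level $\sigma:=\|w\|/\sqrt N$. Following [24], [25], the two components are estimated from

$$\min_{x,y,z}\ f(x)+g(y)+\tfrac12\|z\|^2\quad\text{s.t.}\quad A(x+y)+z=b. \tag{2}$$

The function $g$ is the indicator of the static videos with $\|y\|_\infty\le M$. The function $f$ equals $\mu\Phi(x):=\mu\sum_i\phi(x_i)$ if $\|x\|_\infty\le M$ and $+\infty$ otherwise, where $\mu>0$ and $\phi$ promotes sparsity. The bound on $x$ is our only addition to the model of [25]. Eliminating $z$ gives the objective

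$$F(x,y):=f(x)+g(y)+\tfrac12\|A(x+y)-b\|^2. \tag{3}$$

Yang *et al.* [24] solved this model by an ADMM with a dual step size. Zhang *et al.* [25] placed the blur in the constraint and linearized the first two subproblems. With $p:=A(x+y)+z-b$ and

$$L_\beta(x,y,z,\lambda):=f(x)+g(y)+\tfrac12\|z\|^2-\langle\lambda,p\rangle+\tfrac\beta2\|p\|^2,$$

their method is as follows.

**Algorithm 1 (LADMM [25]).** Choose $(x^0,y^0,z^0,\lambda^0)$, $\alpha,\beta>0$ and $r,s>\beta\|A\|^2$. For $k=0,1,\dots$, compute

$$\begin{aligned}
x^{k+1}&\in\arg\min_x\ L_\beta(x,y^k,z^k,\lambda^k)+\tfrac12\|x-x^k\|^2_{rI-\beta A^TA},\\
y^{k+1}&=\arg\min_y\ L_\beta(x^{k+1},y,z^k,\lambda^k)+\tfrac12\|y-y^k\|^2_{sI-\beta A^TA},\\
z^{k+1}&=\arg\min_z\ L_\beta(x^{k+1},y^{k+1},z,\lambda^k),\\
\lambda^{k+1}&=\lambda^k-\alpha\beta\,\big(A(x^{k+1}+y^{k+1})+z^{k+1}-b\big).
\end{aligned}\tag{4}$$

The theorems of [24], [25], like the general theory of nonconvex ADMM [3], [11], [17], [22], [23], conclude that limit points are critical. The experiments in [24], [25] measure something else, namely agreement with the true foreground. The purpose of this paper is to connect the two.

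Known recovery results do not make this connection. Robust principal component analysis [5] and the landscape results of [1], [10] have no blur. The guarantees of [15], [19], [21] rest on restricted strong convexity or restricted isometry, whereas neighboring columns of a blur are strongly correlated. Deconvolution theory [2], [9] concerns isolated spikes rather than solid objects. The closest result is that of Chen and Wang [7], whose convex model is applied to blurred videos in [6]. It allows a low-rank background, but it needs a restricted infinity norm constant below $1/3$. For a horizontal box blur of width at least two, this fails as soon as the foreground contains two horizontally adjacent pixels.

If $A$ is singular, the background is in general determined only through $Ay^*$. We therefore measure the error by

$$\operatorname{err}(x,y):=\frac{\|x-x^*\|_1+\|A(y-y^*)\|_1}{N}. \tag{5}$$

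The foreground is compared with the *unblurred* truth.

Suppose that each entry of $x^*$ is nonzero with probability $\rho$, and is then distributed as a bounded random variable $V$. The answer is governed by the scalar function

$$W_\rho(t):=(1-\rho)\phi(t)+\rho\,\mathbb E\phi(V+t), \tag{6}$$

in which $A$ does not appear. Let $\rho_1$ be the largest density at which $W_\rho$ is monotone on each side of $0$ with its minimum there. Let $\rho_2$ be the largest density at which $0$ minimizes $W_\rho$. Our hypotheses (Assumption 8) are a regularizer with finite slope at zero, short-range dependence, a sufficiently large video, and a spectral condition that every nonzero finite periodic blur satisfies. Under them, the following hold with high probability.

1. If $\rho<\rho_1$, every critical point has $\operatorname{err}\le C(\mu+\sigma^2/\mu)$ (Theorem 14). For suitable algorithm parameters and $\mu,\sigma\le1$, the $k$th iterate of LADMM satisfies the same bound plus $C/(\mu k)$ (Theorem 15). The constants do not depend on $n$ or $T$.
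2. If $\rho_1<\rho<\rho_2$, global minimizers still satisfy the first bound. However, for $w=0$ and small $\mu$ there are $2^{cn}$ local minimizers with error at least $c$ (Theorem 17).
3. If $\rho>\rho_2$, global minimizers have error at least $c$ even without noise (Theorem 17).

Thus the blur changes the constants, but neither the thresholds nor the optimal order $\sigma$ of the error. Nonconvexity can raise the thresholds considerably. For uniformly distributed positive contrasts, the $\ell_1$ model fails above density $1/2$, while a logistic regularizer has $\rho_1>0.74$.

The proof shows that a video which is almost static after blurring cannot correlate with the random foreground. This idea is related to Logan's phenomenon [8], and our use of symmetrization and contraction follows Talagrand [20]. The main step is a multiscale decomposition of a Gaussian vector (Lemma 9), which makes the constants independent of the video size. It borrows from the golfing scheme [12] and from iterated truncation [16].

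Section II gives the definitions, Section III proves recovery and convergence, and Section IV proves sharpness and computes examples. Section V concludes.

## II. PRELIMINARIES

We write $\|\cdot\|$ for the Euclidean and spectral norms. Let $Q$ be the orthogonal projection of $\mathbb R^N$ that subtracts from each pixel its temporal mean. It commutes with $A$, annihilates static videos, and satisfies $\|Qe\|_1\le2\|e\|_1$.

**Definition 1:** A *regularizer* is an even function $\phi$ with $\phi(0)=0$ that is concave and continuously differentiable on $[0,\infty)$, with $\phi'>0$ there and $\phi'(0+)=1$.

The last normalization only rescales $\mu$. Examples are $|t|$, the fraction regularizer $|t|/(1+\xi|t|)$, and the logistic regularizer $\xi^{-1}\log(1+\xi|t|)$, where $\xi>0$.

A regularizer is $1$-Lipschitz and subadditive, and $\phi(t)-|t|$ is continuously differentiable. Hence $\partial\phi(0)=[-1,1]$, and the limiting subdifferential $\partial f(x)$ is $\mu\,\partial\Phi(x)$ plus the normal cone of the box. We call $(x,y)$ *critical* if $0\in\partial F(x,y)$. This is equivalent to criticality for $L_\beta$ with $z=\lambda=b-A(x+y)$.

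**Definition 2:** Fix $K,\gamma>0$. For a matrix $B$, let $P_\tau(B)$ be the orthogonal projection onto the span of the eigenvectors of $B^TB$ with eigenvalue less than $e^{-2\tau}$. We call $B$ *$\varepsilon$-admissible* if

$$\max_i\,[P_\tau(B)]_{ii}\le\varepsilon+K\tau^{-1-\gamma}\qquad\text{for all }\tau\ge1. \tag{7}$$

Since $P_\tau(QA)=(I-Q)+QP_\tau(A)$, the matrix $QA$ is $(\varepsilon+1/T)$-admissible whenever $A$ is $\varepsilon$-admissible.

**Lemma 3:** Let $A$ be periodic convolution on an $n_1\times n_2$ grid with a nonzero kernel of size at most $(d+1)\times(d+1)$, where $d\ge1$. Then $A$ is $\varepsilon$-admissible with $\varepsilon=d/n_1+d/n_2$, $\gamma=1$, and $K$ depending only on the kernel.

*Proof:* The singular values are $|H(z_1,z_2)|$, where $H$ is a nonzero polynomial of degree at most $d$ in each variable and $z_l$ runs over the $n_l$th roots of unity. Each diagonal entry of $P_\tau(A)$ is the fraction of these values below $e^{-\tau}$.

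Let $H_1(z_1)$ be the leading coefficient of $H$ in $z_2$, and let $h_0\neq0$ be the leading coefficient of $H_1$. For $0<\eta<1$, discard the $z_1$ within distance $\eta$ of a root of $H_1$. For each remaining $z_1$, discard the $z_2$ within distance $\eta$ of a root of $H(z_1,\cdot)$. The discarded fraction is at most $\varepsilon+2d\eta$, and elsewhere $|H|\ge|h_0|\eta^{2d}$. Thus the diagonal entries are at most $\varepsilon+2d(e^{-\tau}/|h_0|)^{1/(2d)}$, a bound that is trivial when $e^{-\tau}\ge|h_0|$. This implies (7). □

**Definition 4** (cf. [14])**:** A family of random variables is *$\chi$-dependent* if it can be split into $\chi$ classes, each consisting of mutually independent variables.

**Remark 5:** This definition allows solid moving objects. Let objects be born according to a homogeneous Poisson process on the periodic grid and in time, with independent, identically distributed shapes, paths, contrast patterns and depths. Suppose each has diameter less than $D\le\min\{n_1,n_2\}$ and lives for at most $\ell$ frames. Let $x_i^*$ be the contrast of the foremost object covering entry $i$, or $0$ if there is none.

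Color the frames modulo $\ell$, and color each axis with at most $2D$ colors so that equal colors are at least $D$ apart. No object covers two entries of the same color. Hence the entries are identically distributed and $4D^2\ell$-dependent.

**Definition 6:** With $W_\rho$ as in (6), set

$$\begin{aligned}
\rho_1&:=\max\{\rho\in[0,1]:\ t\mapsto W_\rho(t)\text{ and }t\mapsto W_\rho(-t)\text{ are nondecreasing on }[0,\infty)\},\\
\rho_2&:=\max\{\rho\in[0,1]:\ W_\rho(t)\ge W_\rho(0)\text{ for all }t\}.
\end{aligned}$$

Since $W_\rho$ is affine in $\rho$ and $W_0=\phi$, both sets are closed intervals containing $0$. Clearly $\rho_1\le\rho_2$.

We use the following two known inequalities.

**Lemma 7:**

(i) ([4]) If $Z$ is a standard Gaussian vector and $H$ is $L$-Lipschitz, then $\mathbb P(H(Z)-\mathbb EH(Z)>u)\le e^{-u^2/(2L^2)}$ for $u>0$.

(ii) ([18]) Let $\delta_i$ be independent uniform signs, let $\Gamma_i:\mathbb R\to\mathbb R$ be $L$-Lipschitz, and let $R$ be a bounded function on a bounded subset of $\mathbb R^N$. With suprema taken over that set,

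$$\mathbb E\sup_e\Big[\sum_i\delta_i\Gamma_i(e_i)-R(e)\Big]\le\mathbb E\sup_e\big[L\langle\delta,e\rangle-R(e)\big].$$

## III. RECOVERY AND CONVERGENCE ANALYSIS

Our standing hypotheses are the following.

**Assumption 8:**

(i) $\phi$ is a regularizer in the sense of Definition 1.

(ii) $A$ is $\varepsilon$-admissible, and its absolute row and column sums are at most $1$.

(iii) The entries of $x^*$ are $\chi$-dependent. Each is $0$ with probability $1-\rho$ and otherwise has the law of $V$, where $0<\rho<1$ and $0<|V|\le a<M/2$. Moreover, $\|y^*\|_\infty\le M/2$.

(iv) $N\ge2$ and, for a sufficiently large constant $C_0$,

$$\min\{n,\ T,\ 1/\varepsilon\}\ge C_0\log N. \tag{8}$$

Unless stated otherwise, $C_0$ and all positive constants $c,C$ depend only on $\phi,M,a,\rho,\chi,K,\gamma$ and the law of $V$. By Lemma 3, for a fixed kernel (8) asks only that $n_1$, $n_2$ and $T$ be at least a constant times $\log N$.

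In the next two lemmas, $B$ is a general matrix with $N$ columns.

**Lemma 9:** For each $\theta>0$ there are $c,C>0$, depending only on $\theta,K,\gamma$, with the following property. Let $N\ge C$, let $B$ be $\varepsilon$-admissible with $\varepsilon\le c/\log N$, and let $Z\in\mathbb R^N$ be standard Gaussian. With probability at least $1-N^{-5}$, we can write

$$Z=B^Tv+q,\qquad\|v\|\le C\sqrt N,\qquad\|q\|_\infty\le\theta.$$

*Proof:* Put $\tau_l=2^l$ for $l_0\le l\le l_1$, where $\log N\le\tau_{l_1}<2\log N$. Define

$$P_l=P_{\tau_l}(B),\qquad d_l=\min\{1,\varepsilon+K\tau_l^{-1-\gamma}\},\qquad\theta_l=10\sqrt{d_l\tau_l}.$$

If $l_0$ is a large constant and $c$ is small, then

$$\sum_l\theta_l\le50\sqrt{\varepsilon\log N}+10\sqrt K\sum_{l\ge l_0}2^{-l\gamma/2}\le\theta/2.$$

Set $Z_{l_0-1}=Z$, and obtain $Z_l$ by soft thresholding each coordinate of $P_lZ_{l-1}$ at level $\theta_l$.

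By induction, $Z_l$ is an odd and $1$-Lipschitz function of $Z$. The rows of $P_l$ have norm at most $\sqrt{d_l}$. Hence each coordinate of $P_lZ_{l-1}$ has mean zero and is $\sqrt{d_l}$-Lipschitz in $Z$. Lemma 7(i) gives

$$\mathbb E\|Z_l\|^2\le N\int_0^\infty4u\,e^{-(\theta_l+u)^2/(2d_l)}\,du\le4Ne^{-50\tau_l}.$$

Consider the event $\|Z_l\|>3\sqrt Ne^{-3\tau_l}$. If $\tau_l\le(\log N)/8$, it requires $\|Z_l\|$ to exceed its mean by at least $N^{1/8}$, so its probability is at most $\exp(-N^{1/4}/2)$. Otherwise, Markov's inequality bounds its probability by $e^{-44\tau_l}\le N^{-11/2}$. For large $N$, with probability at least $1-N^{-5}$, none of these $O(\log\log N)$ events occurs and $\|Z\|\le2\sqrt N$.

By the definition of $P_l$, we can write $(I-P_l)Z_{l-1}=B^Tv_l$ with $\|v_l\|\le e^{\tau_l}\|Z_{l-1}\|$. Telescoping gives $Z=B^Tv+q$ with

$$v=\sum_lv_l,\qquad q=\sum_l(P_lZ_{l-1}-Z_l)+Z_{l_1}.$$

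Since $\tau_l=2\tau_{l-1}$, we get

$$\|v\|\le\Big(2e^{\tau_{l_0}}+3\sum_{l\ge l_0}e^{-\tau_l}\Big)\sqrt N,\qquad\|q\|_\infty\le\theta/2+3N^{-5/2}\le\theta.\qquad\square$$

The next lemma turns a scalar inequality in expectation into an inequality that holds for all bounded vectors simultaneously.

**Lemma 10:** Let $\omega_1,\dots,\omega_N$ be identically distributed and $\chi$-dependent. Let $S_\pm(t,\omega)\in[-1,1]$ be Borel functions that are lower semicontinuous in $t\in[0,2M]$ and satisfy $\mathbb ES_\pm(t,\omega_1)>0$ for every such $t$. There are $\kappa\in(0,1]$ and $c,C>0$, depending only on $S_\pm$, the law of $\omega_1$, and $M,\chi,K,\gamma$, such that the following holds. If $N\ge C$ and $B$ is $(c/\log N)$-admissible, then with probability at least $1-CN^{-3/2}$,

$$\sum_{i:\,e_i\ne0}|e_i|\,S_{\operatorname{sign}e_i}(|e_i|,\omega_i)\ge\kappa\|e\|_1-C\sqrt N\|Be\|\quad\text{whenever }\|e\|_\infty\le2M. \tag{9}$$

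*Proof:* The functions

$$S^L_\pm(t,\omega):=\min_{t'\in[0,2M]}\{S_\pm(t',\omega)+L|t-t'|\}$$

take values in $[-1,1]$, are $L$-Lipschitz in $t$, and increase to $S_\pm$ as $L\to\infty$. Their expectations are continuous in $t$. By monotone convergence and compactness, we can fix $L$ and $\kappa>0$ such that $\mathbb ES_\pm^L(t,\omega_1)\ge4\kappa$ for all $t$.

Put $\Gamma_i(t)=|t|S^L_{\operatorname{sign}t}(|t|,\omega_i)$, with $\Gamma_i(0)=0$. This function is $L_1$-Lipschitz on $[-2M,2M]$, where $L_1=1+2ML$, and $\mathbb E\Gamma_i(t)\ge4\kappa|t|$. It suffices to bound $\sum_i\Gamma_i(e_i)$ from below.

Let $L_2=\sqrt{2\pi}L_1$ and $\theta=\kappa/(\chi L_2)$. Set $R(e)=\theta\|e\|_1+C\sqrt N\|Be\|$, with $C$ from Lemma 9. All suprema below are over $\|e\|_\infty\le2M$. On the event of Lemma 9, $\langle Z,e\rangle\le R(e)$ for all $e$. Applying the Cauchy–Schwarz inequality on the complement gives

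$$\mathbb E\sup_e[\langle Z,e\rangle-R(e)]\le2M(\mathbb E\|Z\|_1^2)^{1/2}N^{-5/2}\le2MN^{-3/2}. \tag{10}$$

For each of the $\chi$ independent classes $\mathcal I$,

$$\begin{aligned}
\mathbb E\sup_e\Big[\sum_{i\in\mathcal I}(\mathbb E\Gamma_i-\Gamma_i)(e_i)-L_2R(e)\Big]
&\le\mathbb E\sup_e\Big[2\sum_{i\in\mathcal I}\delta_i\Gamma_i(e_i)-L_2R(e)\Big]\\
&\le\mathbb E\sup_e\big[2L_1\langle\delta,e\rangle-L_2R(e)\big]\\
&\le L_2\,\mathbb E\sup_e\big[\langle Z,e\rangle-R(e)\big].
\end{aligned}$$

The first step is symmetrization with an independent copy. The second is Lemma 7(ii), with the zero function for $i\notin\mathcal I$. The third is Jensen's inequality, since $\delta=\sqrt{\pi/2}\;\mathbb E[Z\mid\delta]$ when $\delta=\operatorname{sign}Z$.

Let $c_0=\min\{\kappa/L,2M\}$. The $\chi$ suprema on the left are nonnegative. By (10) and Markov's inequality, their sum is at most $\kappa c_0$ with probability at least $1-CN^{-3/2}$. On this event,

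$$\sum_i\Gamma_i(e_i)\ge3\kappa\|e\|_1-C\sqrt N\|Be\|-\kappa c_0.$$

If $\|e\|_1\ge c_0$, this is the required bound with $2\kappa$ in place of $\kappa$. If $0<\|e\|_1<c_0$, write $e=te'$ with $\|e'\|_1=c_0$ and $0<t<1$. The Lipschitz property of $S_\pm^L$ gives

$$\Gamma_i(e_i)\ge t\,\Gamma_i(e'_i)-Lc_0|e_i|\ge t\,\Gamma_i(e_i')-\kappa|e_i|.$$

Summing over $i$ and using the bound for $e'$ proves (9). □

**Lemma 11:** Under Assumption 8, there are constants $\kappa\in(0,1]$ and $\Lambda>0$ such that the following hold with probability at least $1-CN^{-3/2}$.

(i) If $\rho<\rho_1$, then for all $\|e\|_\infty\le2M$ and all $v\in\partial\Phi(x^*+e)$,

$$\langle v,e\rangle\ge\kappa\|e\|_1-\Lambda\sqrt N\|QAe\|. \tag{11}$$

(ii) If $\rho<\rho_2$, then for all $\|e\|_\infty\le2M$,

$$\Phi(x^*+e)-\Phi(x^*)\ge\kappa\|e\|_1-\Lambda\sqrt N\|QAe\|. \tag{12}$$

*Proof:* By (8), Lemma 10 applies with $B=QA$ and $\omega_i=x_i^*$. For $\rho<\rho_m$, where $m\in\{1,2\}$, we use the identity

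$$W_\rho=(1-\rho/\rho_m)\phi+(\rho/\rho_m)W_{\rho_m}.$$

(i) Let $S_\pm(t,\omega)$ be the left derivative of $t\mapsto\phi(\omega\pm t)$ for $t>0$, and its right derivative for $t=0$. Its only possible discontinuity in $t$ is a jump from $-1$ to $1$, at which its value is $-1$. So it is lower semicontinuous. By dominated convergence, its expectation is the corresponding one-sided derivative of $W_\rho(\pm t)$, which is at least $(1-\rho/\rho_1)\phi'(t)>0$. Finally, $v_ie_i\ge|e_i|S_{\operatorname{sign}e_i}(|e_i|,x_i^*)$ for $e_i\neq0$, so (9) gives (11).

(ii) Take $S_\pm(t,\omega)=[\phi(\omega\pm t)-\phi(\omega)]/t$, extended continuously to $t=0$. Its expectation is at least $(1-\rho/\rho_2)\phi'(2M)>0$, and (9) becomes (12). □

For feasible $(x,y)$, we use the notation

$$e=x-x^*,\quad u=y-y^*,\quad d=A(e+u),\quad F^*=F(x^*,y^*),$$

$$\mathcal E=\mu\kappa\|e\|_1+\tfrac14\|d\|^2,\qquad\eta=(\Lambda\mu+\sigma)\sqrt N.$$

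**Lemma 12:** Every feasible $(x,y)$ satisfies

$$N\operatorname{err}(x,y)\le\frac{2\mathcal E}{\kappa\mu}+\mu N. \tag{13}$$

If (12) holds at $e$, then

$$\mathcal E-\eta^2\le F(x,y)-F^*\le C(\mathcal E+\eta^2). \tag{14}$$

If (11) holds at $e$, then every $\zeta\in\partial F(x,y)$ satisfies

$$\mathcal E-\eta^2\le\langle\zeta,(e,u)\rangle. \tag{15}$$

*Proof:* Since $Au=d-Ae$ and $\|Ae\|_1\le\|e\|_1$, we have $N\operatorname{err}\le2\|e\|_1+\sqrt N\|d\|$. Now (13) follows from $\sqrt N\|d\|\le\|d\|^2/(4\mu)+\mu N$.

Next, $\|QAe\|=\|Qd\|\le\|d\|$ because $Au$ is static. Also $A(x+y)-b=d-w$, so

$$F(x,y)-F^*=\mu[\Phi(x)-\Phi(x^*)]+\tfrac12\|d\|^2-\langle w,d\rangle.$$

By (12), this is at least $\mu\kappa\|e\|_1+\frac12\|d\|^2-\eta\|d\|\ge\mathcal E-\eta^2$. It is at most $\mu\|e\|_1+\|d\|^2+\eta^2$. This proves (14).

Since $(x^*,y^*)$ is feasible, the normal cone components of $\zeta$ have nonnegative inner product with $(e,u)$. Hence, for some $v\in\partial\Phi(x)$,

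$$\langle\zeta,(e,u)\rangle\ge\mu\langle v,e\rangle+\langle d-w,d\rangle\ge\mu\kappa\|e\|_1+\|d\|^2-\eta\|d\|\ge\mathcal E-\eta^2.\qquad\square$$

We now turn to the algorithm, with parameters satisfying

$$0<\alpha<2,\qquad\beta(1+\beta)(1-|1-\alpha|)^2>2\alpha,\qquad r,s>\beta\|A\|^2. \tag{16}$$

The next lemma uses a potential of the type introduced in [24], [25]. Dual steps up to $2$ were treated in [11]. Write $\Delta x=x^{k+1}-x^k$, and similarly for $y$ and $z$. Set

$$p^k=A(x^k+y^k)+z^k-b,\qquad D_{k+1}^2=\|\Delta x\|^2+\|\Delta y\|^2+\|\Delta z\|^2+\|p^{k+1}\|^2.$$

**Lemma 13:** Under (16), there are $c,c_1,C>0$, depending only on $\alpha,\beta,r,s,\|A\|$, such that $m_k:=F(x^k,y^k)+c_1\|p^k\|^2$ satisfies, for $k\ge1$,

$$m_k-m_{k+1}\ge cD_{k+1}^2,\qquad\operatorname{dist}\big(0,\partial F(x^{k+1},y^{k+1})\big)\le CD_{k+1}. \tag{17}$$

*Proof:* Let $\nu=|1-\alpha|$. The $z$-step gives $\lambda^k=z^{k+1}+\beta p^{k+1}$. Together with the dual step, this yields, for $k\ge1$,

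$$\lambda^k=z^k+(1-\alpha)\beta p^k,\qquad\beta p^{k+1}=-\Delta z+(1-\alpha)\beta p^k. \tag{18}$$

By convexity of $\|\cdot\|^2$,

$$\|p^{k+1}\|^2-\nu\|p^k\|^2\le\frac{\|\Delta z\|^2}{(1-\nu)\beta^2}. \tag{19}$$

Let $L_k$ be the value of $L_\beta$ at the $k$th iterate. Adding the changes caused by the four steps of (4) gives

$$L_{k+1}-L_k\le-c(\|\Delta x\|^2+\|\Delta y\|^2)-\tfrac{1+\beta}2\|\Delta z\|^2+\alpha\beta\|p^{k+1}\|^2.$$

By (16), we can choose $\vartheta$ with

$$\frac{\alpha\beta}{1-\nu}<\vartheta<\frac{(1+\beta)(1-\nu)\beta^2}{2}.$$

Adding $\vartheta$ times (19) to the preceding inequality shows that $L_k+\vartheta\nu\|p^k\|^2$ decreases by at least $cD_{k+1}^2$. By the first identity in (18), this quantity equals $m_k$ with $c_1=\vartheta\nu+(\alpha-\frac12)\beta-\frac12$. Since $\alpha\ge1-\nu$, we have $\vartheta>\beta$, and (16) forces $\beta>1$. Thus $c_1\ge(\beta-1)/2>0$.

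The first two steps of (4) give

$$A^T(\lambda^k-\beta p^k)-r\Delta x\in\partial f(x^{k+1}),\qquad A^T(\lambda^k-\beta p^k-\beta A\Delta x)-s\Delta y\in\partial g(y^{k+1}).$$

Adding $A^T(p^{k+1}-z^{k+1})$ to both vectors produces an element of $\partial F(x^{k+1},y^{k+1})$. Its norm is at most $CD_{k+1}$, because $\lambda^k-z^{k+1}=\beta p^{k+1}$ and $p^k=p^{k+1}-A(\Delta x+\Delta y)-\Delta z$. □

**Theorem 14:** Suppose that Assumption 8 holds. With probability at least $1-1/N$, simultaneously for all $w$ and all $\mu>0$, the bound

$$\operatorname{err}(x,y)\le C\Big(\mu+\frac{\sigma^2}{\mu}\Big) \tag{20}$$

holds

(i) at every critical point of $F$, if $\rho<\rho_1$;

(ii) at every global minimizer of $F$, if $\rho<\rho_2$.

*Proof:* For large $C_0$, the event of Lemma 11 has probability at least $1-1/N$. On it, $\mathcal E\le\eta^2$, by (15) in case (i) and by (14) in case (ii). Now apply (13). □

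**Theorem 15:** Suppose that Assumption 8 and (16) hold, that $\rho<\rho_1$, and that $\mu,\sigma\le1$. On the same event of probability at least $1-1/N$, every sequence generated by Algorithm 1 satisfies

$$\operatorname{err}(x^k,y^k)\le C\Big(\mu+\frac{\sigma^2}\mu+\frac1{\mu k}\Big)\qquad\text{for all }k\ge1. \tag{21}$$

The initial vectors $x^0,y^0,z^0$ are arbitrary. Here $C$ may also depend on $\alpha,\beta,r,s,\|A\|$ and on an upper bound for $\|\lambda^0\|/\sqrt N$. In particular, if $\mu=\sigma>0$, then $\operatorname{err}(x^k,y^k)\le3C\sigma$ for all $k\ge\sigma^{-2}$.

*Proof:* The point $(x^1,y^1)$ is feasible, and $(1+\beta)z^1=\lambda^0-\beta(A(x^1+y^1)-b)$. Hence $m_1\le CN$. Since $m_k\ge0$, (17) gives $D_k\le C\sqrt N$ for $k\ge2$.

By (14) and (15), every $\zeta\in\partial F(x,y)$ satisfies

$$F(x,y)-F^*\le C\big(\langle\zeta,(e,u)\rangle+2\eta^2\big).$$

This is weak quasi-convexity in the sense of [13], up to an additive term. Since $\|(e,u)\|\le C\sqrt N$ and $\|p^k\|^2\le C\sqrt ND_k$, (17) yields

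$$m_k-F^*\le C_1(\sqrt ND_k+\eta^2),\qquad k\ge2.$$

Let $G_k=\max\{m_k-F^*-C_1\eta^2,0\}$. This sequence is nonincreasing, and $G_1\le CN$. If $k\ge2$ and $G_k>0$, then

$$G_{k-1}-G_k\ge cD_k^2\ge c'G_k^2/N.$$

If $G_k\ge G_{k-1}/2$, this gives $1/G_k-1/G_{k-1}\ge c'/(2N)$. Otherwise, $1/G_k-1/G_{k-1}\ge1/G_{k-1}\ge1/(CN)$. Summing shows that $G_k\le CN/k$ for all $k\ge1$. By (14), the $k$th iterate has

$$\mathcal E\le m_k-F^*+\eta^2\le CN/k+C\eta^2,$$

and (13) gives (21). □

If $|V|\ge a_0>0$, thresholding $|x^k|$ at $a_0/2$ mislabels at most a fraction $2\operatorname{err}(x^k,y^k)/a_0$ of the entries. So (21) also controls the detected foreground mask.

When an object occludes the background, its contrast depends on the background behind it. The following version covers this case, since only the support is random.

**Corollary 16:** Replace the random model for $x^*$ in Assumption 8 by a $\chi$-dependent mask $\omega\in\{0,1\}^N$ with

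$$\mathbb P(\omega_i=1)=\rho<\frac{\phi'(a)}{1+\phi'(a)}.$$

With probability at least $1-1/N$, the conclusions of Theorem 14(i) and Theorem 15 hold simultaneously for all $x^*$ with $|x_i^*|\le a\omega_i$ and all static $y^*$ with $\|y^*\|_\infty\le M/2$.

*Proof:* Take $S_\pm(t,0)=\phi'(t)$ and $S_\pm(t,1)=-\mathbf 1_{\{t\le a\}}$. These functions are lower semicontinuous and have positive expectation. If $|e_i|>a$, then $x_i^*+e_i$ has the sign of $e_i$. Hence $v_ie_i\ge|e_i|S_{\operatorname{sign}e_i}(|e_i|,\omega_i)$ for every allowed $x^*$ and every $v\in\partial\Phi(x^*+e)$. Lemma 10 gives (11), and integrating the derivative of $t\mapsto\Phi(x^*+te)$ over $[0,1]$ gives (12). The remaining arguments use only these two inequalities. □

## IV. SHARPNESS AND EXAMPLES

We first show that neither threshold can be raised for any admissible blur.

**Theorem 17:** Under Assumption 8, the following hold with probability at least $1-1/N$.

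(i) If $\rho_1<\rho<\rho_2$ and $w=0$, then for all sufficiently small $\mu$, depending on the video, $F$ has at least $2^{cn}$ local minimizers with $\|x-x^*\|_1\ge cN$.

(ii) If $\rho>\rho_2$ and $\sigma^2\le c\mu$, then every global minimizer has $\|x-x^*\|_1\ge cN$.

*Proof:* Both $W_\rho(t)$ and $W_\rho(-t)$ are strictly increasing for $t\ge a$.

(ii) There is $t_0\in[-a,a]$ with $W_\rho(t_0)<W_\rho(0)$. Hoeffding's inequality on each independent class gives $\Phi(x^*+t_0\mathbf 1)\le\Phi(x^*)-2cN$ with the required probability. The point $(x^*+t_0\mathbf 1,y^*-t_0\mathbf 1)$ is feasible and has residual $-w$. Thus every global minimizer satisfies

$$\|x-x^*\|_1\ge\Phi(x^*)-\Phi(x)\ge2cN-\sigma^2N/(2\mu)\ge cN.$$

(i) We construct local minimizers at which a static ghost is transferred from the background to the foreground.

*Step 1: A second well at every pixel.* After changing all signs if necessary, there are $0\le t_1<t_2$ with $W_\rho(t_2)<W_\rho(t_1)$. Necessarily $t_1<a$, and $t_1>0$ because $\rho<\rho_2$. We may take $t_2$ to minimize $W_\rho$ on $[t_1,a]$. Then $W_\rho(t_2)$ is smaller than the values of $W_\rho$ at both endpoints of $U:=[t_1,M/2]$.

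Let $\widehat W_j(t)$ be the average of $\phi(x_i^*+t)$ over the $T$ entries $i$ at pixel $j$. Apply Hoeffding's inequality on each class at $t_1$, $t_2$ and $M/2$. With probability at least $1-Cne^{-cT}$, every $\widehat W_j$ attains its minimum over $U$ only in the interior. We work on this event and that of (12). By (8), they hold together with probability at least $1-1/N$.

*Step 2: Choice of pixels.* Apply Lemma 10 to $B=A$, with $n$ independent Bernoulli variables of mean $\kappa/16$ and $S_\pm(t,\omega)=\kappa/8-\omega$. Here $\kappa$ is the constant in (12). Since $n$ is large, some realization gives a set $J_0$ of pixels with $|J_0|\ge\kappa n/32$ and

$$\sum_{j\in J_0}|q_j|\le\frac\kappa8\|q\|_1\qquad\text{for all }q\in\ker A. \tag{22}$$

Fix $J\subseteq J_0$ with $|J|\ge|J_0|/2$. Let $\mathcal O_J$ be the compact set of feasible $(x,y)$ for which the temporal mean $\bar e_j$ of $e=x-x^*$ lies in $U$ for every $j\in J$.

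*Step 3: Exact fits.* Let $(x,y)\in\mathcal O_J$ satisfy $A(x+y)=b$, so that $QAe=0$. Let $e'$ be the static video equal to $\bar e_j$ on $J$ and zero elsewhere, and put $e''=e-e'$. Then $\|e''\|_\infty\le2M$ and $QAe''=0$.

Every frame of $Qe''$ lies in $\ker A$, and $e''=Qe''$ on the pixels of $J$. By (22), the $\ell_1$ norm $\Sigma$ of $e''$ on those pixels is at most $\frac\kappa8\|Qe''\|_1\le\frac\kappa4\|e''\|_1$. Outside $J$ we have $e'=0$. Using the Lipschitz property of $\phi$ on $J$, and then (12), we obtain

$$\Phi(x^*+e)-\Phi(x^*+e')\ge\Phi(x^*+e'')-\Phi(x^*)-2\Sigma\ge\tfrac\kappa2\|e''\|_1.$$

Moreover, any choice of values in $U$ for $e'$ on $J$ gives an exact fit $(x^*+e',y^*-e')\in\mathcal O_J$. Consequently, every minimizer of $\Phi$ among the exact fits in $\mathcal O_J$ has $e=e'$, with each $\bar e_j$ minimizing $\widehat W_j$ over $U$. By Step 1, each $\bar e_j$, $j\in J$, is interior to $U$.

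*Step 4: Small $\mu$.* Let $(x_\mu,y_\mu)$ minimize $F$ over $\mathcal O_J$. Then

$$\Phi(x_\mu)+\frac1{2\mu}\|A(x_\mu+y_\mu)-b\|^2$$

is at most the minimum found in Step 3. So every cluster point as $\mu\to0$ is one of the minimizers of Step 3. For small $\mu$, the constraints $\bar e_j\in U$ are therefore inactive, and $(x_\mu,y_\mu)$ is a local minimizer of $F$. It also satisfies $\|x_\mu-x^*\|_1\ge t_1T|J|/2\ge cN$.

The limiting errors are supported exactly on $J$. Hence the at least $2^{|J_0|-1}$ choices of $J$ give distinct points for small $\mu$. □

If $\phi'$ is Lipschitz on $[0,\infty)$ and $\mu$ is small, the $x$-subproblem in (4) is strictly convex. The local minimizers above, with $z=\lambda=b-A(x+y)$, are then fixed points of LADMM. So $\rho_1$ is also the exact threshold for Theorem 15 with the fraction and logistic regularizers.

The exponent $1+\gamma$ in (7) cannot be replaced by any number below $1$.

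**Proposition 18:** Let $0<\gamma_0<1$ and $w=0$. Let the entries of $x^*$ be independent, with any density $\rho>0$ and with $V=\pm a$ equally likely. For even $n$ there are circulant matrices $A$, with absolute row sums at most $1$, that satisfy (7) with $\varepsilon=1/n$ and with $\gamma_0$ in place of $1+\gamma$, and that have the following property. For each small fixed $\mu$, with probability tending to $1$ as $n\to\infty$, every global minimizer has

$$\operatorname{err}(x,y)\ge\exp\big(-C(\log(1/\mu))^{\gamma_0}\big).$$

In particular, (20) fails.

*Proof:* Index the pixels by $\mathbb Z_n$ and take the smooth symbol $c\exp(-|\cos(\omega/2)|^{-1/\gamma_0})$. For small $c$, it has the stated row sums and spectral bound.

Put $h=(\log(1/\mu))^{-\gamma_0}$, and let $\psi$ be the $n$-periodization of $(\sin(hj)/(hj))^2$. It is nonnegative, has $\ell_1$ norm $\pi/h$, and has spectrum in $[-2h,2h]$.

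Cut each frame into blocks of length $\ell=\lceil C_1/h\rceil$, ignoring a remainder. Call a block alternating if $x_j^*=a(-1)^j$ on it. In each frame, set

$$e_j=-\frac a2(-1)^j\sum_{j'}\psi(j-j'),$$

where $j'$ runs over the centers of the alternating blocks. If $C_1$ is large, then $\|e\|_\infty\le a$, and at most a fraction $\phi'(a)/4$ of $\|e\|_1$ lies outside these blocks. Concavity gives

$$\Phi(x^*+e)-\Phi(x^*)\le-\tfrac12\phi'(a)\|e\|_1.$$

The symbol is at most $\mu$ on the spectrum of $e$, so $\|Ae\|^2\le\mu^2a\|e\|_1$. Hence $\min F\le F^*-c\mu\|e\|_1$ for small $\mu$. Since $\Phi$ is $1$-Lipschitz in $\ell_1$, every global minimizer has $\|x-x^*\|_1\ge c\|e\|_1$. By the law of large numbers, $\|e\|_1\ge cN(\rho/2)^\ell$ with probability tending to $1$. □

**Remark 19:** The order $\sigma$ is optimal among all estimators. Let the entries of $x^*$ be independent, let $V$ have a bounded density, and let the noise be white Gaussian with standard deviation $\sigma\le1$. Even if $y^*$ and all other entries are revealed, $x_i^*$ is observed with Gaussian noise of standard deviation at least $\sigma$. Given $x_i^*\ne0$, any estimator lies within $t\sigma$ of it with probability at most $Ct$. So its mean absolute error is at least $c\sigma$.

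**Remark 20:** A finite slope at zero is needed. For the bridge regularizer $|t|^p$ with $0<p<1$, the subdifferential at zero is $\mathbb R$. Hence $x=0$, with a constrained least-squares background, is critical for all data.

Finally, Table 1 evaluates the thresholds in three cases.

**TABLE 1.** Thresholds, valid for every admissible blur.

| Regularizer | Contrast $V$ | $\rho_1$ | $\rho_2$ |
|---|---|---|---|
| $\ell_1$ | any law on $(0,a]$ | $1/2$ | $1/2$ |
| any $\phi$ | $V\equiv a$ | $\phi'(a)/(1+\phi'(a))$ | $1/2$ |
| logistic, $\xi a=10$ | uniform on $(0,a]$ | $>0.74$ | $\ge\rho_1$ |

In each case $V>0$, so only $W_\rho(-t)$ for $t\ge0$ needs to be examined.

In the first row, $W_\rho(-t)$ is convex, with slope $1-2\rho$ at $t=0$.

In the second row, its derivative on $(0,a)$ is $(1-\rho)\phi'(t)-\rho\phi'(a-t)$, which is smallest as $t\uparrow a$. This gives $\rho_1$. Subadditivity gives $W_\rho(-t)-W_\rho(0)\ge(1-2\rho)\phi(t)$, with equality at $t=a$, so $\rho_2=1/2$. By Theorem 17, the density bound in Corollary 16 is therefore sharp.

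In the third row, the derivative is $(1-\rho)\phi'(t)+\rho[\phi(t)-\phi(a-t)]/a$, which is positive for $t\ge a/2$. For $t<a/2$, put $u=1+\xi t$. The derivative is nonnegative if

$$\frac{1-\rho}{\rho}\ge\frac u{10}\log\frac{12-u}{u}.$$

The tangent bound $\log q\le q/3.6+0.281$ shows that the right side is less than $0.34$. Hence $\rho_1\ge1/1.34>0.74$.

## V. CONCLUSION

For a bounded random foreground with short-range dependence on a static background, and a regularizer with finite slope at zero, the scalar function $W_\rho$ decides whether the critical points and the global minimizers of (2) recover the foreground in large videos. The two density thresholds are sharp and are the same for all admissible blurs. Below the first, LADMM attains an error of optimal order from any primal initial point, in a number of iterations independent of the video size. The constants depend on the kernel and on the size of the objects, and we have not optimized them. The bounds concern the mean error rather than the worst pixel, and the boundary densities $\rho_1$ and $\rho_2$ are not settled here.
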